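# ALMOST SURE CONVERGENCE OF THE ITERATIVE PROPORTIONAL FITTING PROCEDURE

Claude

*Autonomous unpublished manuscript*

The iterative proportional fitting procedure (IPFP) adjusts a bivariate distribution $\mu$ to two prescribed marginals. Rüschendorf and later authors proved its convergence for bivariate densities under boundedness, continuity or integrability conditions. Let $\mu$ have any density with respect to the product of its marginals. We show that the densities of the iterates converge almost surely to a probability density if and only if some distribution with the prescribed marginals is absolutely continuous with respect to $\mu$. In that case the two scaling factors also converge almost surely, after normalization by constants on each of at most countably many blocks. Finite entropy is not required. If $\mu$ has no such density, almost sure convergence can fail even when the iterates converge in Kullback–Leibler distance.

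*Key words and phrases.* Iterative proportional fitting, Sinkhorn algorithm, almost sure convergence, maximal function, Schrödinger equations, I-projection.

## 1. Introduction.

Deming and Stephan (1940) proposed fitting a contingency table to known marginals by rescaling rows and columns in turn. For finite tables Csiszár (1975) showed that this procedure converges to the I-projection whenever the marginals can be attained without filling an empty cell. The version for densities goes back to Ireland and Kullback (1968) and is now also called the Sinkhorn algorithm.

Rüschendorf (1995) proved convergence for densities, in total variation and in Kullback–Leibler distance. He assumed that the minimal distance is finite and imposed further conditions, such as a lower bound on the density. Later work usually writes the initial measure as $e^{-c}\,\nu_1\otimes\nu_2$, where $\nu_1,\nu_2$ are the target marginals. For $c$ bounded below, Nutz (2022, Section 6) obtained convergence, including pointwise convergence of the scaling factors, if $e^{\beta c}$ is integrable for some $\beta>1$. For continuous $c\ge0$, Nutz and Wiesel (2023) showed that any $\beta>0$ suffices for convergence in total variation. Ghosal, Nutz and Bernton (2022) treated weak convergence for continuous costs, and Ghosal and Nutz (2022) gave rates under growth conditions.

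Recently Brannan and Gerolin (2027) proved convergence in total variation and in Kullback–Leibler distance, together with $L^1$-convergence of the normalized logarithms of the factors. They assume that $c\in L^1(\nu_1\otimes\nu_2)$ has an integrable separable lower bound, so that the density has no zeros. Shi and Estep (2026) extended Rüschendorf's argument to several constraints, under boundedness and uniform integrability conditions on the iterates.

This paper concerns pointwise convergence. For the linear analogue, iteration of two conditional expectations, this is more delicate than norm convergence. It holds in $L^2$ [Burkholder and Chow (1961); see also Rota (1962)] but can fail in $L^1$ [Ornstein (1968)]. We prove that in Rüschendorf's setting the IPFP converges almost surely under the exact analogue of the condition for finite tables, which is also necessary. The density may have arbitrary zeros, and every admissible distribution may be at infinite Kullback–Leibler distance. The main observation is that the running maxima of the normalized factors again solve the marginal equations approximately, with an error independent of the length of the run. An example shows that the existence of a joint density cannot be dropped.

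## 2. The procedure and its marginals.

We follow the notation of Rüschendorf (1995). Let $(E_i,\mathscr A_i)$, $i=1,2$, be arbitrary measurable spaces. Let $\mu$ be a probability measure on their product with marginals $\mu_i$, and let $\nu_i=r_i\mu_i$ be probability measures. The set of distributions with marginals $\nu_1,\nu_2$ is $M(\nu_1,\nu_2)$. We write $I$ for Kullback–Leibler distance and $\|\cdot\|$ for the $L^1$ or total variation norm. Consider the following conditions:

(F) some $\nu\in M(\nu_1,\nu_2)$ satisfies $\nu\ll\mu$;

(A0) some $\nu\in M(\nu_1,\nu_2)$ satisfies $I(\nu|\mu)<\infty$.

Clearly (A0) implies (F).

The IPFP starts from $\mu^{(-1)}=\mu$ and sets $\mu^{(n)}=e^{\ell_n}\mu^{(n-1)}$. For even $n$, $e^{\ell_n(x)}$ is the density of $\nu_1$ with respect to the first marginal of $\mu^{(n-1)}$. For odd $n$, $e^{\ell_n(y)}$ is the density of $\nu_2$ with respect to the second marginal. Put $\delta_n=I(\mu^{(n)}|\mu^{(n-1)})$. Since $\ell_n$ depends on one coordinate, every $\nu$ as in (A0) satisfies $\int\ell_n\,d\nu=\delta_n$. This gives the familiar identity [cf. Csiszár (1975)]

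$$I(\nu|\mu)=I(\nu|\mu^{(n)})+\sum_{i=0}^n\delta_i. \tag{2.1}$$

Except in Theorem 3.4 and its proof, we assume that

$$\mu=h\,\mu_1\otimes\mu_2. \tag{2.2}$$

Then $\mu^{(2n)}=a_n(x)b_n(y)\mu$ and $\mu^{(2n+1)}=a_n(x)b_{n+1}(y)\mu$, where $b_0=1$ and

$$a_n=\frac{r_1}{\int hb_n\,d\mu_2},\qquad b_{n+1}=\frac{r_2}{\int ha_n\,d\mu_1}.$$

The quotients are taken to be zero where the numerators vanish.

Put $\lambda=\nu_1\otimes\nu_2$. For $p\in L^1(\lambda)$ let $\pi_1p=\int p\,d\nu_2$ and $\pi_2p=\int p\,d\nu_1$, and define the marginal error

$$\Delta(p)=\|\pi_1p-1\|+\|\pi_2p-1\|.$$

A measure as in (F) has the form $\nu=q\lambda$, with $\Delta(q)=0$ and $q=0$ on $\{h=0\}$. So under (F) almost all sections of $\{h>0\}$ have positive $\nu_i$-measure. By induction, the iterates are probability measures, and $a_n$, $b_n$ are positive and finite a.s. for $\nu_1$, $\nu_2$, respectively.

It is convenient to restart at $\mu^{(2)}$. Put $k=d\mu^{(2)}/d\lambda$, so that $\{k>0\}=\{h>0\}$ $\lambda$-a.s. For $n\ge1$ put $u_n=a_n/a_1$ and $w_n=b_1/b_n$. The $\lambda$-densities of $\mu^{(2n)}$ and $\mu^{(2n+1)}$ are

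$$p_n=k\,u_n/w_n,\qquad p_n'=k\,u_n/w_{n+1},$$

and the recursion becomes

$$\frac1{u_n}=\int\frac{k}{w_n}\,d\nu_2,\qquad w_{n+1}=\int k\,u_n\,d\nu_1. \tag{2.3}$$

The marginals that have not been fitted have densities $s_n=\pi_2p_n=w_{n+1}/w_n$ and $t_n=\pi_1p_n'=u_n/u_{n+1}$.

**Proposition 2.1.** *Under* (F), $d_n:=\Delta(p_n)=\|s_n-1\|$ *decreases to zero.*

**Proof.** Monotonicity is proved as for finite tables [cf. Pukelsheim (2014)]. Taking marginals does not increase the norm, so

$$d_n=\|p_n-p_n'\|\ge\|t_n-1\|=\|p_n'-p_{n+1}\|\ge d_{n+1}.$$

From $-\ln s\ge 1-s+\frac12(1-s)_+^2$ we get

$$\frac{u_{n+1}}{w_{n+1}}\ge\ln\frac{u_{n+1}}{w_{n+1}}\ge\sum_{j=1}^n\Big[\tfrac12(1-s_j)_+^2+(1-s_j)+(1-t_j)\Big].$$

Integrate against $q'\lambda$, where $q'=q1_{\{q\le Mk\}}$, and put $\eta=\|q-q'\|$. The left side gives at most $M$. The functions $(1-s_j)_+^2$, $1-s_j$ and $1-t_j$ are at most 1. Against $q\lambda$ the first has integral at least $d_j^2/4$, and the others have integral zero. Replacing $q$ by $q'$ lowers each integral by at most $\eta$. Hence $d_n^2\le 8M/n+20\eta$. Let $n\to\infty$ and then $M\to\infty$. □

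We also need an analogue of the decomposition of a matrix into indecomposable blocks [cf. Sinkhorn and Knopp (1967) and, for kernels, Borwein, Lewis and Nussbaum (1994)]. Let $\nu\in M(\nu_1,\nu_2)$ with $\nu\ll\lambda$. Call a pair of measurable sets $(A,B)$ *invariant* if $1_A(x)=1_B(y)$ $\nu$-a.s. Then $\nu_1(A)=\nu_2(B)=\nu(A\times B)$, and the sets $A$ that occur form a $\sigma$-field.

This $\sigma$-field is purely atomic. Otherwise a part of mass $\theta>0$ could be cut into $m$ invariant pieces of equal mass, for every $m$. Then $\nu$ would give mass $\theta$ to a set of $\lambda$-measure $\theta^2/m$, contrary to $\nu\ll\lambda$. We call the invariant pairs $(S_i,T_i)$ given by the atoms the *blocks* of $\nu$. There are at most countably many, and we may assume that the $S_i$ partition $\{r_1>0\}$ and the $T_i$ partition $\{r_2>0\}$.

## 3. Almost sure convergence of the IPFP.

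**Theorem 3.1.** *Assume* (2.2) *and* (F). *Then there is* $\nu^*\in M(\nu_1,\nu_2)$ *with* $\nu^*\ll\mu$ *and the following properties.*

(a) $d\mu^{(n)}/d\mu\to d\nu^*/d\mu$ $\mu$*-a.s., and* $\|\mu^{(n)}-\nu^*\|\to0$.

(b) *For each block* $(S,T)$ *of* $\nu^*$ *there are constants* $c_n>0$ *with* $c_{n+1}/c_n\to1$ *such that*

$$a_n/c_n\to a\quad\nu_1\text{-a.s. on }S,\qquad c_nb_n\to b\quad\nu_2\text{-a.s. on }T.$$

*The limits are positive and finite, and* $\nu^*=a(x)b(y)\mu$ *on* $S\times T$.

(c) *If* (A0) *holds, then* $\nu^*$ *is the I-projection of* $\mu$ *on* $M(\nu_1,\nu_2)$, *and* $I(\nu^*|\mu^{(n)})\to0$.

This contains Theorem 3.1(b), Corollary 3.4 and Theorem 3.5 of Rüschendorf (1995), without their regularity conditions. Condition (F) cannot be weakened.

**Corollary 3.2.** *Under* (2.2) *the following are equivalent:*

(i) *condition* (F) *holds;*

(ii) *the IPFP is well defined and* $d\mu^{(n)}/d\mu$ *converges* $\mu$*-a.s. to a probability density;*

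(iii) *the IPFP is well defined and* $\mu^{(n)}$ *converges setwise to a probability measure.*

**Corollary 3.3.** *Assume* (2.2).

(a) *If* $h>0$, *then for arbitrary* $\nu_i\ll\mu_i$ *condition* (F) *holds and* $\nu^*$ *has a single block. Thus* $(a_n/c_n,\,c_nb_n)$ *converges a.s. to a solution of the Schrödinger equations* $a\int hb\,d\mu_2=r_1$, $b\int ha\,d\mu_1=r_2$.

(b) *Under* (F), *for* $\nu_1$*-almost every* $x$ *the conditional distribution of* $\mu^{(n)}$ *given* $x$ *converges in total variation to that of* $\nu^*$. *The same holds given* $y$.

For example, part (a) applies to fitting a nondegenerate bivariate normal distribution to Cauchy marginals, where (A0) fails.

The last result shows that almost sure convergence is not a consequence of convergence in Kullback–Leibler distance, and that (2.2) is needed.

**Theorem 3.4.** *There are compact metric spaces* $E_1,E_2$ *and measures* $\mu,\nu_1,\nu_2$, *satisfying* (A0) *but not* (2.2), *such that* $I(\nu^*|\mu^{(n)})\to0$ *for the I-projection* $\nu^*$, *while* $d\mu^{(n)}/d\mu$ *diverges* $\nu^*$*-a.s.*

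## 4. Proofs and final remarks.

As in Nutz and Wiesel (2023), we regard the iterates as solutions for perturbed marginals and begin with stability. Let $\mathscr K$ be the class of $\lambda$-integrable functions $k(x,y)u(x)/w(y)$, where $u,w$ are measurable with values in $(0,\infty)$.

Two elementary facts will be used. First, if $\varphi_1,\varphi_2$ take values in $[0,1]$ and $p,\bar p\in L^1(\lambda)$, then

$$\Big|\int\big(\varphi_1(x)-\varphi_2(y)\big)(p-\bar p)\,d\lambda\Big|\le\Delta(p)+\Delta(\bar p). \tag{4.1}$$

Second, for a real measurable function $f$ on $E_1$, $s\in\mathbb R$ and $\eta>0$,

$$\nu_1\{x: f(x)>s,\ \nu_1(s<f\le f(x))<\eta\}\le\eta. \tag{4.2}$$

Indeed, the values of $f(x)$ allowed here form an increasing union of intervals $(s,t]$, each of mass less than $\eta$. Applying (4.2) to $-f$ gives the corresponding bound below $s$.

**Lemma 4.1.** *For* $p,\bar p\in\mathscr K$ *and* $\varepsilon,\eta>0$,

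$$\lambda(|p-\bar p|>\varepsilon)\le4\eta+\frac{\Delta(p)+\Delta(\bar p)}{\eta\varepsilon}.$$

**Proof.** Write $p=\bar p\,f(x)/g(y)$ with $f,g$ positive. Put

$$F(t)=\nu_1(f<t)+\tfrac12\nu_1(f=t),\qquad D=F(f(x))-F(g(y)).$$

Since $F$ is nondecreasing, $D(p-\bar p)\ge0$. By (4.1),

$$\int|D|\,|p-\bar p|\,d\lambda\le\Delta(p)+\Delta(\bar p).$$

For $t>s$, the difference $F(t)-F(s)$ is at least half of $\nu_1(s<f\le t)$, and at least half of $\nu_1(s\le f<t)$. Applying (4.2) on both sides of $g(y)$, for each $y$, gives $\lambda(f\ne g,\ |D|<\eta)\le4\eta$. Since $p=\bar p$ where $f=g$, Markov's inequality completes the proof. □

**Lemma 4.2.** *Let* $(S,T)$ *be a block of* $\nu\in M(\nu_1,\nu_2)$, *where* $\nu\ll\lambda$. *Let* $f_n,g_n$ *be real measurable functions such that* $f_n(x)-g_n(y)$ *converges in* $\nu$*-probability to a finite limit* $\psi$. *Then there are constants* $\gamma_n$ *such that* $f_n-\gamma_n$ *and* $g_n-\gamma_n$ *converge in measure on* $S$ *and* $T$, *respectively, to finite limits.*

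**Proof.** We use the normalization of Nutz and Wiesel (2023), defining $\gamma_n$ by $\int_S\arctan(f_n-\gamma_n)\,d\nu_1=0$. Consider any subsequence along which $f_n-g_n\to\psi$ $\nu$-a.s. By Fubini's theorem there is $y_0\in T$ for which

$$A=\{x\in S: f_n(x)-g_n(y_0)\text{ converges in }\mathbb R\}$$

has positive measure. Let $B$ be the set of $y\in T$ for which $g_n(y)-g_n(y_0)$ converges in $\mathbb R$. The pair $(A,B)$ is invariant, so it equals $(S,T)$ up to null sets.

By dominated convergence and strict monotonicity of $\arctan$, the numbers $\gamma_n-g_n(y_0)$ converge as well. Hence, along the subsequence, $f_n-\gamma_n\to f$ a.s. on $S$ and $g_n-\gamma_n\to g$ a.s. on $T$. Here $f-g=\psi$ $\nu$-a.s. on $S\times T$, and $\int_S\arctan f\,d\nu_1=0$.

These two properties determine $(f,g)$. If $(\bar f,\bar g)$ has them too, then $(\{f-\bar f>t\},\{g-\bar g>t\})$ is invariant for every $t$. So both differences equal one constant, which must be zero. Every subsequence therefore has a further subsequence converging a.s. to the same limit. □

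**Lemma 4.3.** *Assume* (F). *There is* $p^*\ge0$ *with* $\Delta(p^*)=0$ *and* $\|p_n-p^*\|\to0$. *Every sequence in* $\mathscr K$ *whose marginal errors tend to zero converges to* $p^*$ *in* $\lambda$*-measure. Moreover,* $p^*>0$ $\nu$*-a.s. for each* $\nu$ *as in* (F).

**Proof.** By Proposition 2.1 and Lemma 4.1, $p_n$ converges in measure to a finite function $p^*$, and so does every sequence as in the statement. Put $f_n=\ln u_n$ and $g_n=\ln w_n$, and let $\nu=q\lambda$ be as in (F). Then $e^{f_n-g_n}\to p^*/k$ in $\nu$-probability.

We first prove positivity. Let $\chi(t)=\min(t_+,1)$, fix $L>0$, and put

$$\varphi_n(t)=\int\chi\Big(\frac{t-f_n}{L}\Big)d\nu_1,\qquad D_n=\varphi_n(g_n(y))-\varphi_n(f_n(x)).$$

The function $\varphi_n$ is nondecreasing, takes values in $[0,1]$ and has Lipschitz constant at most $1/L$. Therefore $(D_n)_-\le\chi((f_n-g_n)/L)$ and

$$\int D_np_n\,d\lambda\le\frac1L\int k\,(g_n-f_n)_+e^{f_n-g_n}\,d\lambda\le\frac1L.$$

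Applying (4.1) to $q$ and $p_n$, we obtain

$$\limsup_n\int(D_n)_+\,d\nu\le\frac1L+\int\chi\Big(\frac{\ln_+(p^*/k)}L\Big)d\nu=:\varepsilon(L),$$

and $\varepsilon(L)\to0$ as $L\to\infty$.

If $f_n(x)<g_n(y)-L$, then $D_n(x,y)\ge\nu_1(f_n(x)\le f_n<g_n(y)-L)$. By (4.2), the set $\{g_n-f_n>L,\ D_n<\eta\}$ has $\lambda$-measure at most $\eta$. Consequently,

$$\nu(p^*=0)\le\limsup_n\nu(g_n-f_n>L)\le\sup_{\lambda(G)\le\eta}\nu(G)+\frac{\varepsilon(L)}\eta.$$

Letting $L\to\infty$ and then $\eta\to0$ shows that $\nu(p^*=0)=0$.

Now Lemma 4.2 gives constants $\gamma_{n,i}$ for each block $(S_i,T_i)$ of $\nu$. If $k$ is not a.s. zero on $S_i\times T_j$, then $\gamma_{n,i}-\gamma_{n,j}$ is bounded above, because $p_n$ has a finite limit in measure. Given $\varepsilon>0$, choose $m$ and $M$ so that, for all $n$, the sets

$$A_n=\bigcup_{i\le m}S_i\cap\{|f_n-\gamma_{n,i}|\le M\},\qquad B_n=\bigcup_{i\le m}T_i\cap\{|g_n-\gamma_{n,i}|\le M\}$$

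have measure at least $1-\varepsilon$. On $A_n\times B_n$ we have $p_n\le Ck$ a.s., with $C$ independent of $n$. The integral of $p_n$ over the complement is at most $2\varepsilon+d_n$. Thus $(p_n)$ is uniformly integrable, which gives $\|p_n-p^*\|\to0$ and $\Delta(p^*)=0$. □

The next lemma is the key to pointwise convergence. The order-preserving character of (2.3) was used by Fortet (1940), Rüschendorf (1995) and Brannan and Gerolin (2027). The view of a maximal function as a subsolution appears, for linear equations, in Carneiro and Svaiter (2013).

**Lemma 4.4.** *Let* $c_j>0$, $\tilde u_j=u_j/c_j$ *and* $\tilde w_j=w_j/c_j$. *For* $1\le N\le n$ *let*

$$U=\max_{N\le j\le n}\tilde u_j,\qquad W=\max_{N\le j\le n}\tilde w_j.$$

*Then* $p=kU/W$ *belongs to* $\mathscr K$, *and*

$$\Delta(p)\le2(d_N+e_N),\qquad\text{where } e_N=\sup_{j\ge N}|c_{j+1}/c_j-1|.$$

*The same holds if both maxima are replaced by minima.*

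**Proof.** Given $x$, choose $j$ with $U(x)=\tilde u_j(x)$. Since $W\ge\tilde w_j$, (2.3) yields

$$\pi_1p(x)\le\tilde u_j(x)\int\frac{k(x,\cdot)}{\tilde w_j}\,d\nu_2=1.$$

In particular $p$ is integrable. Given $y$, choose $j$ with $W(y)=\tilde w_j(y)$. If $j>N$, then $U\ge\tilde u_{j-1}$ and (2.3) give $\pi_2p(y)\ge c_j/c_{j-1}$. If $j=N$, then $U\ge\tilde u_N$ gives $\pi_2p(y)\ge s_N(y)$. In either case $1-\pi_2p\le e_N+|s_N-1|$. As $\|\pi_1p-1\|=\int(1-\pi_2p)\,d\nu_2$, it follows that

$$\Delta(p)=2\int(1-\pi_2p)_+\,d\nu_2\le2(e_N+d_N).$$

For minima the inequalities for $\pi_1p$ and $\pi_2p$ are reversed. The upper bound on $\pi_2p$ gives integrability, and $\Delta(p)=2\int(\pi_2p-1)_+\,d\nu_2$ has the same bound. □

**Proof of Theorem 3.1.** Put $\nu^*=p^*\lambda$. Then $\nu^*\in M(\nu_1,\nu_2)$, and $\nu^*\ll\mu$ because $p^*$ vanishes on $\{k=0\}$. Convergence in total variation follows from Lemma 4.3 and $\|p_n-p_n'\|=d_n$.

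(b) Let $(S,T)$ be a block of $\nu^*$. Since $\ln u_n-\ln w_n\to\ln(p^*/k)$ in $\nu^*$-probability, Lemma 4.2 provides $c_n>0$ such that $\tilde u_n\to u$ on $S$ and $\tilde w_n\to w$ on $T$ in measure, with positive finite limits. Thus $p^*=ku/w$ on $S\times T$. Since

$$s_n=\frac{c_{n+1}}{c_n}\,\frac{\tilde w_{n+1}}{\tilde w_n} \tag{4.3}$$

tends to 1 in measure, $c_{n+1}/c_n\to1$.

The density $p^*$ vanishes on $S\times T^c$ and $S^c\times T$. Its marginal equations therefore read $1/u=\int_Tk/w\,d\nu_2$ on $S$ and $w=\int_Sku\,d\nu_1$ on $T$. Apply Fatou's lemma, which is valid for convergence in measure, to (2.3) at a fixed $x$ or $y$. We obtain

$$\limsup\tilde u_n\le u\ \text{ a.s. on }S,\qquad\liminf\tilde w_n\ge w\ \text{ a.s. on }T. \tag{4.4}$$

For the opposite inequalities choose arbitrary integers $n(N)\ge N$. Let $U_N,W_N$ be the maxima over $N\le j\le n(N)$. By Lemmas 4.4 and 4.3, $kU_N/W_N\to p^*$ in $\lambda$-measure. Hence

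$$U_N/W_N\to u/w\quad\text{in }\nu^*\text{-measure on }S\times T. \tag{4.5}$$

Since $\tilde u_N\le U_N\le\sup_{j\ge N}\tilde u_j$, (4.4) shows that $U_N\to u$ in measure on $S$. By (4.5), $W_N\to w$ in $\nu^*$-measure on $S\times T$, that is, in $\nu_2$-measure on $T$. Because $n(N)$ was arbitrary,

$$\nu_2\Big(T\cap\Big\{\sup_{j\ge N}\tilde w_j>(1+\varepsilon)w\Big\}\Big)\to0\qquad\text{for every }\varepsilon>0.$$

Thus $\limsup\tilde w_n\le w$ a.s. on $T$.

Now let $U_N,W_N$ be the minima. Again (4.5) holds. This time (4.4) gives $W_N\to w$ in measure, so $U_N\to u$ in measure. As before, $\liminf\tilde u_n\ge u$ a.s. on $S$. This proves (b), with $a=a_1u$ and $b=b_1/w$.

(a) Let $c_{n,i}$ be the constants for the block $(S_i,T_i)$ of $\nu^*$. On $S_i\times T_j$,

$$p_n=k\cdot\frac{c_{n,i}}{c_{n,j}}\cdot\frac{u_n/c_{n,i}}{w_n/c_{n,j}},$$

and by (b) the last factor has a positive finite limit a.s. Unless $k=0$ a.s. on this rectangle, convergence of $p_n$ in measure forces $c_{n,i}/c_{n,j}$ to converge in $[0,\infty)$. There are countably many rectangles, so $p_n\to p^*$ $\lambda$-a.s.

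By (b) and (4.3), $s_n\to1$ a.s., so also $p_n'=p_n/s_n\to p^*$ a.s. On $\{r_1r_2>0\}$ we have $\mu=(h/r_1r_2)\lambda$. Outside this set, the $\mu$-densities of $\nu^*$ and of $\mu^{(n)}$, $n\ge1$, vanish. This proves (a).

(c) Put $\Sigma=\sum_i\delta_i$. By (2.1), $\Sigma\le I(\nu|\mu)$ for all $\nu\in M(\nu_1,\nu_2)$. It suffices to prove $I(\nu^*|\mu)\le\Sigma$. Then $\nu^*$ is the I-projection, and (2.1) with $\nu=\nu^*$ gives $I(\nu^*|\mu^{(n)})\to0$.

We have $\int\ell_i\,d\lambda=\delta_i$ and $\int e^{-\ell_i}d\lambda\le1$. The inequality $t+e^{-t}-1\ge t_-^2/2$ therefore gives $\int(\ell_i)_-^2\,d\lambda\le2\delta_i$.

Let $\hat p_n=\min(p_n,p_n')$. Its marginal deficits are nonnegative:

$$1-\pi_2\hat p_n=(1-s_n)_+,\qquad1-\pi_1\hat p_n=\int(1-1/s_n)_+\,p_n\,d\nu_2.$$

Using Jensen's inequality for the second one, we see that each has squared $L^2$-norm at most

$$\int\frac{(s_n-1)^2}{\max(s_n,1)}\,d\nu_2\le2\int(s_n-1-\ln s_n)\,d\nu_2=2\delta_{2n+1}.$$

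Each $\ell_i$ depends on one coordinate, so the Cauchy–Schwarz inequality gives

$$\int\ell_i\,\hat p_n\,d\lambda\le\delta_i+2(\delta_i\delta_{2n+1})^{1/2}.$$

The $\mu$-density $\theta_n$ of $\hat p_n\lambda$ satisfies $\theta_n\le\exp\sum_{i=0}^{2n}\ell_i$. Summation yields

$$\int\theta_n\ln\theta_n\,d\mu\le\Sigma+2\big((2n+1)\delta_{2n+1}\Sigma\big)^{1/2}.$$

Since $\Sigma<\infty$, the last term tends to zero along a subsequence; this way of selecting indices is borrowed from Jones (1987). By (a), $\theta_n\to d\nu^*/d\mu$ a.s., and Fatou's lemma gives $I(\nu^*|\mu)\le\Sigma$. □

**Proof of Corollary 3.2.** Theorem 3.1 shows that (i) implies (ii), and Scheffé's lemma shows that (ii) implies (iii). A setwise limit is absolutely continuous with respect to $\mu$. It inherits the marginal $\nu_1$ from the even iterates and $\nu_2$ from the odd ones. □

**Proof of Corollary 3.3.** If $h>0$, then (F) holds with $\nu=\lambda$. By Lemma 4.3, $p^*>0$ $\lambda$-a.s., so there is only one block. The Schrödinger equations are the marginal equations of $\nu^*$. For (b), the conditional densities of the iterates are the sections $p_n(x,\cdot)$ and $p_n'(\cdot,y)$. Apply Theorem 3.1(a), Fubini's theorem and Scheffé's lemma. □

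The example for Theorem 3.4 is built in three steps. The first adapts the divergent rearrangements of Haar series due to Ul'yanov and Olevskii [see Kashin and Saakyan (1989)].

**Lemma 4.5.** *For each integer* $H\ge1$ *there are* $m$, *a set* $\Xi\subset\{-1,0,1\}^m$ *containing* $0$, *and strictly positive distributions* $Q_0,\dots,Q_m$ *on* $\Xi$ *such that:*

(i) *under* $Q_j$ *the coordinates* $\xi_1,\dots,\xi_j$ *have mean zero, and* $\ln(Q_j/Q_0)$ *is an affine function of them;*

(ii) $I(Q_m|Q_0)\le1/(2H)$;

(iii) $Q_m(\min_jQ_j/Q_m\le e^{-1/4})\ge1/4$.

**Proof.** Take the complete binary tree with $2^H$ leaves. Number its $m=2^H-1$ inner nodes from left to right, so that each node comes after its left subtree and before its right subtree. Encode a leaf by the vector $\xi$ with $\xi_l=-1$ or $1$ if the path from the root turns left or right at node $l$, and $\xi_l=0$ if it avoids $l$. Let $\Xi$ consist of these vectors and $0$. Let $Q$ put mass $1/2$ at $0$ and spread the rest uniformly.

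Fix $j$. We take $Q_j$ proportional to $Q\exp(\sum_l\beta_l\xi_l)$, defining the coefficients from the leaves upward. Put $Z=1$ at the leaves. If the left and right children of $l$ carry the values $Z_-$ and $Z_+$, put

$$\beta_l=\begin{cases}\frac12\ln(Z_-/Z_+),&l\le j,\\ 1/H,&l>j,\end{cases}\qquad Z_l=\tfrac12\big(e^{-\beta_l}Z_-+e^{\beta_l}Z_+\big).$$

The two summands are proportional to $Q_j(\xi_l=-1)$ and $Q_j(\xi_l=1)$. They are equal for $l\le j$, and (i) follows.

In both cases $(Z_-Z_+)^{1/2}\le Z_l\le\cosh(1/H)\max(Z_-,Z_+)$. Hence all $Z_l$, and the normalizing constant $(1+Z_{\rm root})/2$, lie in $[1,e^{1/(2H)}]$. In particular $|\beta_l|\le1/(4H)$ for $l\le j$. For $j=m$ all coefficients vanish, so $Q_m=Q$. Then $I(Q_m|Q_0)$ is the logarithm of the normalizing constant of $Q_0$, which gives (ii).

Finally, consider a leaf with at least $H/2$ left turns, and let $j$ be the number of inner nodes to its left. Its left turns occur at nodes $l>j$ and its right turns at nodes $l\le j$. At this leaf $\ln(Q_j/Q)\le-\frac12+\frac14$. Such leaves have $Q$-mass at least $1/4$. □

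Next we make an IPFP pass close to $Q_0,\dots,Q_m$ in turn. We use Theorem 3.2 of Csiszár (1975): on a finite set, cyclic I-projections on finitely many linear families converge to the I-projection on their intersection, provided the intersection contains a distribution dominated by the initial one.

**Lemma 4.6.** *For every* $\varepsilon>0$ *there is a fitting problem on finite spaces whose I-projection satisfies*

$$I(\nu^*|\mu)\le\varepsilon,\qquad\nu^*\Big(\sup_{n\ge0}\ \ln\frac{d\nu^*}{d\mu^{(n)}}>\frac15\Big)\ge\frac15.$$

**Proof.** Fix $H\ge1/\varepsilon$ in Lemma 4.5, and let $\eta>0$. For integers $L_1,\dots,L_m$ and $0\le j\le m$, let $\rho_j$ be uniform on the box $B_j=\prod_{l\le j}\{1,\dots,L_l\}$, where $B_0$ is a point. Call $(z,\xi)\in B_j\times\Xi$ an edge from $z$ to $z+(\xi_1,\dots,\xi_j)$ if the latter point lies in $B_j$.

In *problem* $j$ we start from the restriction of $\rho_j\otimes Q_0$ to the edges, and alternately fit the distributions of the initial and terminal points to $\rho_j$. The loops $(z,0)$ make this feasible. So the iterates $P_j^{(n)}$ converge to the feasible distribution $P_j$ that minimizes $I(\cdot|\rho_j\otimes Q_0)$. Problem $m$ is an ordinary IPFP on $B_m\times B_m$, with $\mu$ the normalized initial measure, $\mu^{(n)}=P_m^{(n)}$ and $\nu^*=P_m$.

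Under any feasible $P$ in problem $j$, the coordinates $\xi_1,\dots,\xi_j$ have mean zero. By Lemma 4.5(i),

$$I(P|\rho_j\otimes Q_0)=I(P|\rho_j\otimes Q_j)+I(Q_j|Q_0). \tag{4.6}$$

We claim that $I(P_j|\rho_j\otimes Q_j)\to0$ as $\min_{l\le j}L_l\to\infty$. Approximate $Q_j$ by a rational distribution $Q'$ under which $\xi_1,\dots,\xi_j$ have mean zero. If $K$ is a common denominator, there is a closed walk in $\mathbb Z^j$ of $K$ labelled steps that uses each $\xi$ exactly $KQ'(\xi)$ times. Give mass $1/(K|B_j|)$ to each step of each translate of this walk that lies in $B_j$.

The resulting measure is at most $\rho_j\otimes Q'$, with equality when $z$ is farther than $K$ from the boundary. Its initial and terminal marginals coincide. Adding the missing mass to the loops $(z,0)$ gives a feasible $P$. Its density with respect to $\rho_j\otimes Q_j$ is at most $1/\min Q_j$, and equals $Q'/Q_j$ outside a boundary layer of vanishing mass. Thus $I(P|\rho_j\otimes Q_j)\to I(Q'|Q_j)$, which is arbitrarily small. The claim follows from (4.6).

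By Pinsker's inequality there is therefore an $L$ such that, whenever all $L_l\ge L$,

$$I(P_j|\rho_j\otimes Q_j)\le\eta^2/2,\qquad\|P_j-\rho_j\otimes Q_j\|\le\eta\qquad(0\le j\le m).$$

One fitting step rescales an edge by a factor determined by the edges with the same initial point, or with the same terminal point. Their initial points differ from its own by at most 2 in each coordinate. Induction on $n$ shows that

$$|B_m|\,P_m^{(n)}(z,\xi)=|B_j|\,P_j^{(n)}\big((z_1,\dots,z_j),\xi\big), \tag{4.7}$$

provided that, for each $l>j$, the coordinate $z_l$ is farther than $2n+3$ from both $1$ and $L_l$.

Now choose $n_0,L_1,n_1,\dots,L_m,n_m$ successively, with

$$\|P_j^{(n_j)}-P_j\|\le\eta,\qquad L_{j+1}\ge L+m\big(4\max_{i\le j}n_i+8\big)/\eta.$$

For $n=n_j$ the proviso in (4.7) excludes at most a fraction $\eta$ of the values of $(z_{j+1},\dots,z_m)$. Hence

$$\|\mu^{(n_j)}-\rho_m\otimes Q_j\|\le4\eta\quad(0\le j\le m),\qquad\|\nu^*-\rho_m\otimes Q_m\|\le\eta.$$

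As $\eta\to0$ with $H$ fixed, the differences $\mu^{(n_j)}/\nu^*-Q_j/Q_m$ tend to zero in $\nu^*$-probability. For small $\eta$, Lemma 4.5(iii) gives the second assertion. The first follows from (4.6), since

$$I(\nu^*|\mu)\le I(P_m|\rho_m\otimes Q_0)\le\frac{\eta^2}2+\frac1{2H}.\qquad\square$$

**Proof of Theorem 3.4.** Choose $\varepsilon_i>0$ such that the numbers $\kappa_i=\varepsilon_i+(2\varepsilon_i)^{1/2}$ have sum at most $1/20$. Mark the problem given by Lemma 4.6 for $\varepsilon_i$ with the subscript $[i]$. On the products of the finite spaces put $\mu=\bigotimes_i\mu_{[i]}$ and $\nu^*=\bigotimes_i\nu^*_{[i]}$, and let $\nu_1,\nu_2$ be the marginals of $\nu^*$. Then $I(\nu^*|\mu)\le\sum\varepsilon_i$, so (A0) holds.

By (2.1), both $I(\mu_{[i]}^{(n)}|\mu_{[i]}^{(n-1)})$ and $I(\nu^*_{[i]}|\mu_{[i]}^{(n)})$ are at most $\varepsilon_i$. When the distances between the factors are summable, the first product measure is dominated by the second, with density the a.s. convergent product of the densities [cf. Kakutani (1948)]. Thus $\bigotimes_i\mu_{[i]}^{(n)}$ arises from its predecessor by a factor depending only on the fitted coordinate, and it has the required marginal. It therefore equals $\mu^{(n)}$. By dominated convergence,

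$$I(\nu^*|\mu^{(n)})=\sum_iI(\nu^*_{[i]}|\mu^{(n)}_{[i]})\to0,$$

and (2.1) shows that $\nu^*$ is the I-projection.

Write $Y_n=\ln(d\nu^*/d\mu^{(n)})=\sum_iY_{i,n}$. Under $\nu^*$ the sequences $(Y_{i,n})_n$ are independent, and each tends to zero. Since $t_-\le(e^{-t}-1)_+$, Pinsker's inequality gives $\int|Y_{i,n}|\,d\nu^*\le\kappa_i$.

Let $\tau_i=\inf\{n\ge0:Y_{i,n}>1/5\}$. Then $\nu^*(N\le\tau_i<\infty)\ge1/5-5N\kappa_i$. For each $n$, the variable $Y_n-Y_{i,n}$ is independent of $\tau_i$. By Markov's inequality it is at least $-1/10$ with probability at least $1/2$. Summing over the values of $\tau_i$, we get

$$\nu^*\Big(\sup_{n\ge N}Y_n\ge\frac1{10}\Big)\ge\frac12\Big(\frac15-5N\kappa_i\Big).$$

Let $i\to\infty$ and then $N\to\infty$. The event $\{\limsup Y_n\ge1/10\}$ has positive probability. It is a tail event of the factors, so it has probability one.

On the other hand $Y_n\to0$ in probability, so $\liminf Y_n\le0$ a.s. Hence $d\mu^{(n)}/d\mu=e^{-Y_n}\,d\nu^*/d\mu$ diverges $\nu^*$-a.s. By Theorem 3.1, (2.2) cannot hold. □

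**Remarks.**

(a) The blocks and constants in Theorem 3.1(b) are needed already for a $2\times2$ table with uniform target marginals and one empty cell, off the diagonal. The limit is diagonal and is not of the form $a(x)b(y)\mu$ on the whole table.

(b) Theorem 3.1 gives no rate. It also does not assert convergence of $I(\mu^{(n)}|\mu)$, or $L^1$-convergence of the logarithms of the normalized factors. Rüschendorf (1995) and Brannan and Gerolin (2027), respectively, obtain these under their additional assumptions.

(c) Lemmas 4.1 and 4.4 rest on an order structure that is specific to two marginals. We do not know conditions of comparable generality for almost sure convergence with three or more.
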